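\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Rset}{\hat{\mathcal{R}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\title{Rashomon Endgame: True Variable Importance Is Identified under Unobserved Confounding When Outcomes Outnumber Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable importance (VI) is meant to describe the process that generated the data, but it is computed from the features that happened to be recorded. Recent work bounds the true VI when an unobserved variable selects one of $K$ simple models, such as sparse decision trees. Those bounds need two sensitivity parameters and do not shrink to a point. We show that the true VI can instead be \textit{point identified}, with no sensitivity parameters, no designated proxies or instruments, and no parametric model for the noise or the confounding. Suppose that the trees share no split, that no leaf lies inside another, and that the probabilities of the hidden states vary non-degenerately within leaves. For almost all leaf distributions, the truth is the unique sparsest explanation of the data if and only if the outcome has at least $K+1$ categories. Thus a binary confounder, which can explain away everything about a binary outcome, is recovered from a three-valued one. When splits are shared, $2K$ categories suffice to recover the leaves. A Rashomon set of \textit{tuples} of models turns this result into finite sample intervals of width $O(\sqrt{\log p/n})$ for $p$ features. Their dependence on $n$ and on the strength of confounding is optimal, and it is weak confounding that makes the problem hard.
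\end{abstract}

\section{INTRODUCTION}

Scientists compute variable importance (VI) to learn which factors drive an outcome. Two obstacles separate a VI score from that goal. Many models may fit the data about equally well, which is the \textit{Rashomon effect} \citep{breiman}, and the data may omit a variable related to both the features and the outcome. \citet{universe} treat the two together. In their framework, UNIVERSE, an unobserved variable takes finitely many values, and each value selects a \textit{conditional sub-model} from a simple class such as sparse decision trees. The analyst supplies one bound on the loss of the sub-models and another on how far their VI drifts between hidden subgroups, and receives an interval for the true VI. The framework offers no way to learn either bound, and the interval stays wide however much data is collected.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
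\toprule
 & $X_1$ & $X_2$ & $X_3$\\
\midrule
True importance & $0.02$ & $0.02$ & $0$\\
Best predictor from observed features & $0.0112$ & $0.0112$ & $0.0324$\\
UNIVERSE with oracle parameters & contains $0$ & contains $0$ & contains $0$\\
This work & $0.02$ & $0.02$ & $0$\\
\bottomrule
\end{tabular}
\caption{\textbf{Model reliance with unlimited data} in the example of Section~\ref{sec:case}, which has a binary hidden confounder and a three-valued outcome.}
\label{tab:intro}
\end{table}

Table~\ref{tab:intro} shows what is at stake. The best predictor from the observed features ranks an irrelevant variable first. UNIVERSE avoids that mistake, but it cannot certify that any variable matters. The second failure is general: once a Rashomon set contains all the true sub-models, its interval contains zero for every feature that one of them ignores. Yet in this example the data determine the exact answer.

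In this work, we introduce Confounder Recovery from Overlapping Sub-model Spans (CROSS). In a region where every tree stays in one leaf, the outcome distribution varies only because the hidden subgroups are mixed in varying proportions. It therefore traces out the span of the $K$ active leaf distributions. If the outcome has more than $K$ categories, this span is a proper subspace, and it turns when we cross a split. Each leaf distribution lies in all the spans seen inside that leaf, so intersecting the spans reveals it. We prove that this identifies the sub-models, the confounding, and the true VI, without knowing the trees or their number (Theorem~\ref{thm:main}). We show that the threshold $K+1$ is exact (Theorem~\ref{thm:fail} and Corollary~\ref{cor:threshold}). We then give finite sample intervals and a lower bound on their width (Theorems~\ref{thm:finite} and~\ref{thm:lower}).

\section{RELATED WORK}

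Our result draws on (i) variable importance under the Rashomon effect, (ii) unobserved confounding, and (iii) the identification of mixtures and dictionaries.

\paragraph{Variable Importance and the Rashomon Effect}
Model reliance \citep{fisher} and SHAP \citep{shap} measure how a given model uses a feature. Such scores can be aggregated over the Rashomon set of near-optimal models \citep{fisher,rid}, which can be enumerated for sparse trees \citep{xin}. These analyses concern the observed features only. We take the conditional sub-models and the estimand from \citet{universe}, and we do not use their theorems.

\paragraph{Unobserved Confounding}
Sensitivity analyses bound an estimand under a postulated limit on confounding \citep{long}, and some work directly with discrete confounders \citep{jun}. Point identification has been obtained from proxies with known roles \citep{miao18}, from three conditionally independent proxies or treatments \citep{allman,saha}, and from many null treatments together with an identifiable factor model for the treatments \citep{miao23}. We need no conditional independence among the features and no model for their distribution. Known context-specific independences can also identify causal effects \citep{tikka}. Trees encode such independences, but here they are unknown and their context is unobserved.

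\paragraph{Mixtures and Dictionaries}
Our model is a mixture of experts whose gate has no parametric form, in contrast to \citet{jiang}. The closest result is that of \citet{henry}. They show that a variable which shifts the mixing weights but not the components leaves $K(K-1)$ parameters unidentified. This is exactly our situation inside one region of constant leaves. The gap has been closed by tail restrictions \citep{jochmans}, and \citet{kitamura} allow unrestricted weights for a continuous outcome with additive errors independent of the covariates. We place no such restrictions on the outcome distributions. Removing unknown weights by a projection when outcomes outnumber latent states is the functional differencing of \citet{bonhomme}.

Recovering vectors by intersecting the subspaces they span comes from dictionary learning. \citet{georgiev} work in dimension $K+1$ but need data on every set of $K$ atoms, whereas two leaves of one tree are never active together. \citet{garfinkle} allow far fewer supports under a singleton intersection property, of which our Assumption~\ref{as:distinct}(i) is the analogue. They need linear independence on the union of any two supports, which can take $2K$ dimensions. Our new step uses the geometry of leaves. A walk inside a leaf needs independence only between neighboring regions, and a count of leaves then excludes all competing trees. Selecting the sparsest explanation follows a principle used in causal discovery \citep{raskutti}.

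\section{METHODS}

We observe $n\ge2$ i.i.d.\ copies of $(X,Y)$, where $X\in\R^p$ and $Y\in\{1,\dots,m\}$ with $m\geq2$. Let $e_y$ be the $y$th basis vector, $\Delta_m$ the probability simplex, $\|\cdot\|$ the Euclidean or operator norm, and $A^+$ the pseudoinverse of $A$. An unobserved variable $U$ takes values in $\{1,\dots,K\}$. The conditional sub-models and their weights are
\[
f_u(x):=\E[e_Y\mid X=x,U=u],\qquad \pi_u(x):=\Prob(U=u\mid X=x).
\]
States with the same sub-model are merged, so $K$ counts distinct sub-models. Write $F=(f_1,\dots,f_K)$, and let $F(x)$ be the $m\times K$ matrix with columns $f_u(x)$. The observed outcome distribution is
\begin{equation}\label{eq:mix}
\eta(x):=\E[e_Y\mid X=x]=F(x)\pi(x).
\end{equation}
The weights may depend on every feature and may jump at the same places as the sub-models.

Fix a set of allowed \textit{splits} $(j,t)$, each giving the two conditions $x_j\le t$ and $x_j>t$. A \textit{box} is a nonempty intersection of finitely many conditions, and $\B_r$ is the set of boxes that need at most $r$ conditions. A model in the class $\mathcal F$ is a finite partition of $\R^p$ into boxes from $\B_d$, called \textit{leaves}, with a vector $Q_\ell\in\Delta_m$ predicted on each leaf $\ell$. This class contains all decision trees of depth at most $d$ and all functions of at most $d/2$ binned features. Like \citet{universe}, we assume that every $f_u$ lies in $\mathcal F$. Until Section~\ref{sec:finite}, we permit infinitely many splits and $d=\infty$. We write $\ell_u(x)$ for the leaf of $f_u$ containing $x$, and $L(F)$ for the total number of leaves. Leaves of different sub-models always count as different leaves.

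Let $\phi_j(f,x,y,x')$ be a bounded local importance of feature $j$, which may use a reference point $x'$. With $X'$ an independent copy of $X$, the true VI is
\begin{equation}\label{eq:vi}
\Phi_j:=\E[\phi_j(f_U,X,Y,X')]=\E\sum_{u=1}^K\pi_u(X)\,c_j(f_u,X,X'),
\end{equation}
where $c_j(f,x,x'):=\sum_y f(x)_y\,\phi_j(f,x,y,x')$. Our running example is \textit{Brier model reliance}, for which $c_j(f,x,x')=\|f(x^{(j)})-f(x)\|^2$ and $x^{(j)}$ is $x$ with its $j$th entry replaced by $x'_j$. Appendix~\ref{app:metrics} discusses other metrics.

\begin{definition}
An \emph{explanation} is a tuple $G=(g_1,\dots,g_k)$ of models in $\mathcal F$, together with measurable weights $\omega:\R^p\to\Delta_k$, such that $G(X)\omega(X)=\eta(X)$ almost surely. It is \emph{sparsest} if it minimizes $k$ and, subject to that, $L(G)$.
\end{definition}

Some notion of parsimony is unavoidable. For instance, one can swap the names of two hidden states wherever an irrelevant feature exceeds a threshold. This costs extra leaves, keeps the data unchanged, and makes that feature important.

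\subsection{Recovering the Conditional Sub-models}

Our first assumption says that confounding is present throughout the feature space.

\begin{assumption}\label{as:conf}
For every $B\in\B_{2Kd}$, the matrix $\E[\pi(X)\pi(X)^\top\one_B(X)]$ is nonsingular.
\end{assumption}

For $K=2$, this means that $U$ is not independent of $X$ within any such box. If $X$ has a positive density, it holds for every multinomial logistic $\pi$ with distinct slope vectors (Appendix~\ref{app:assumptions}).

A split $(j,t)$ is \textit{used} by a model if $t$ is an endpoint of the $j$th side of one of its leaves. Call two points \textit{adjacent} if at most one of the splits used by $f_1,\dots,f_K$ separates them.

\begin{assumption}\label{as:gp}
For all adjacent $x,z$, the vectors $Q_\ell$, over the leaves $\ell$ of $F$ that contain $x$ or $z$, are linearly independent. We let $\sigma\in(0,1]$ be a lower bound on the singular values of these finitely many matrices.
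\end{assumption}

If each split is used by at most $s$ sub-models, these matrices have at most $K+s$ columns. Assumption~\ref{as:gp} then holds for Lebesgue-almost all leaf distributions as soon as $m\ge K+s$. So $m\ge2K$ always suffices, and $m\ge K+1$ suffices when no split is shared.

Let $V(x)$ be the column space of $F(x)$. The next proposition computes $V$ from the observed distribution, and computes the leaves from $V$.

\begin{proposition}\label{prop:span}
Under Assumptions~\ref{as:conf} and~\ref{as:gp}, for every point $x$ and every box $C$,
\[
V(x)=\bigcap_{B\in\B_{Kd}:\,x\in B}\range\E[\eta(X)\eta(X)^\top\one_B(X)],
\qquad
\bigcap_{z\in C}V(z)=\spn\{Q_\ell:\ell\supseteq C\}.
\]
\end{proposition}

\begin{assumption}\label{as:distinct}
(i) No leaf of $F$ is contained in another leaf of $F$. (ii) Up to order, the leaves of $F$ can be sorted into $K$ partitions of $\R^p$ in only one way.
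\end{assumption}

Part (ii) is automatic when no split is shared. Both parts hold for nontrivial trees built on disjoint sets of features, which is how \citet{universe} generate their sub-models. Under part (i), Proposition~\ref{prop:span} says that the leaves are the maximal boxes on which the spans share a nonzero vector, and $Q_\ell$ is the only probability vector they share. Our main theorem rules out every competing explanation, including those that satisfy none of our assumptions.

\begin{theorem}\label{thm:main}
Suppose that $(F,\pi)$ satisfies Assumptions~\ref{as:conf} and~\ref{as:gp}.
\begin{enumerate}
\item[(a)] It is a sparsest explanation. Every sparsest explanation has the same leaf boxes as $F$, counted with multiplicity.
\item[(b)] If Assumption~\ref{as:distinct}(i) holds, every sparsest explanation gives each leaf its true distribution and, almost everywhere on that leaf, its true weight.
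\item[(c)] If Assumption~\ref{as:distinct} holds, $(F,\pi)$ is the only sparsest explanation, up to relabeling the states and changing $\pi$ on a null set. If all leaf probabilities are positive, Assumption~\ref{as:distinct} is also necessary for this uniqueness.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:id}
If two processes satisfy Assumptions~\ref{as:conf}--\ref{as:distinct} and have the same law of $(X,Y)$, then they have the same $K$, the same sub-models, and the same law of $(X,U,Y)$ up to relabeling. In particular, they have the same $\Phi_j$ for every feature and every metric.
\end{corollary}

\textbf{Under Assumptions~\ref{as:conf}--\ref{as:distinct}, the observed distribution determines the true variable importance.} It also determines the two quantities that UNIVERSE asks the analyst to bound. If $U$ is a valid adjustment set, it determines the interventional distributions $\sum_u\Prob(U=u)f_u(x)$ as well. The model class is what makes this possible. Within a region of constant leaves, the features have no direct effect on $Y$, so they act as instruments for $U$.

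\subsection{When Recovery Is Impossible}

Identification fails if the outcome is too coarse, if there is no confounding, or if leaves are nested. It fails even when the number of states and all leaf boxes are known.

\begin{theorem}\label{thm:fail}
Let $K\ge2$, let all leaf probabilities be positive, and let $\Phi_j$ be Brier model reliance. In each case below, there are explanations with the same partitions as $F$ whose values of $\Phi_j$ fill an interval of positive length.
\begin{enumerate}
\item[(a)] $m\le K$, each $F(x)$ has rank $m$, the weights are bounded away from zero, and $\Phi_j>0$.
\item[(b)] The weights are positive constants, and $\Phi_j>0$.
\item[(c)] Assumptions~\ref{as:conf} and~\ref{as:gp} hold, and a leaf that restricts feature $j$ is contained in another leaf.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Fix $K\ge2$ partitions with no shared split and no leaf inside another, and fix weights satisfying Assumption~\ref{as:conf}. For almost all leaf distributions, the truth is the unique sparsest explanation if and only if
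\[
m\ge K+1.
\]
If $m\le K$ and the weights are bounded away from zero, then for almost all leaf distributions the Brier model reliance of every feature used is unidentified, even given the partitions.
\end{corollary}

\textbf{A single outcome category separates complete recovery from non-identification.} This matters because binary labels are often coarsened versions of richer outcomes. The wine ratings in \citet{universe}, for example, were binarized from a 0--10 scale. Continuous or multivariate outcomes can be cut into $m$ categories without changing the leaves. Once the sub-models are recovered, so is the VI for any binary coarsening.

\subsection{Estimating $\Phi_j$ from Finite Samples}\label{sec:finite}

We now take $d<\infty$ and allow at most $b\geq 1$ splits per feature. To show that the result tolerates small departures from the model, we relax \eqref{eq:mix} to
\begin{equation}\label{eq:rho}
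\E\|\eta(X)-F(X)\pi(X)\|\le\rho
\end{equation}
for a known $\rho\geq0$, and define $\Phi_j$ by the right side of \eqref{eq:vi}. The exact model is $\rho=0$.

The analyst chooses an integer $D\ge1$ and a finite set $\mathcal H$ of \textit{probes} $h:\R^p\to[0,1]$, such as the constant $1$ and powers of the rescaled raw features. Put $\mu(B,h):=\E[e_Yh(X)\one_B(X)]$. If a box $B$ lies within one leaf of each member of a tuple $G$, let $\mathcal C_G(B)$ be the convex hull of $0$ and the vectors that $G$ predicts on $B$. Define
\[
\Loss(G):=\max_{B,h}\ \dist\big(\mu(B,h),\mathcal C_G(B)\big),
\]
where the maximum runs over such $B\in\B_D$ and over $h\in\mathcal H$, and is zero if there are none. This loss does not involve the weights, and $\Loss(F)\le\rho$ whatever they are. The quantitative form of Assumption~\ref{as:conf} is that, for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:gamma}
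\max_{h\in\mathcal H}\big|\E[\langle a,\pi(X)\rangle\,h(X)\one_B(X)]\big|\ge\gamma\|a\|
\qquad\text{for all }a\in\R^K,\ B\in\B_{2Kd}.
\end{equation}
Thus $\gamma$ measures how much confounding the probes detect.

\begin{proposition}\label{prop:stable}
Suppose that Assumption~\ref{as:gp} and \eqref{eq:gamma} hold and that $D\ge2Kd$. Let $G$ have at most $K$ members, with
\[
\Loss(G)+\rho\le\zeta<\frac{\gamma^2\sigma^2}{4b\sqrt K}.
\]
Then $G$ has exactly $K$ members and $L(G)\ge L(F)$. If Assumption~\ref{as:distinct} holds and $L(G)=L(F)$, then after relabeling each $g_u$ has the same leaves as $f_u$, and
$\sup_x\|g_u(x)-f_u(x)\|\le 6mb\zeta/(\gamma\sigma^2)$.
\end{proposition}

Fix $\delta\in(0,1/2)$, and let $\hat\Loss$ be the loss computed from sample means. We define the \textit{Rashomon set of tuples}
\[
\Rset(\bar K,\bar L):=\big\{G:\ G\text{ has at most }\bar K\text{ members},\ L(G)\le\bar L,\ \hat\Loss(G)\le\varepsilon_n+\rho\big\},
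\]
\[
\varepsilon_n:=\frac{1+\sqrt{\ln(N/\delta)}}{\sqrt n},\qquad N:=|\mathcal H|(2pb+1)^D.
\]
Let $(\hat K,\hat L)$ be the lexicographically smallest pair for which this set is nonempty. Such a pair exists because the constant models $e_1,\dots,e_m$ have zero empirical loss.

We never estimate the weights, since $F(X)^+e_Y$ is conditionally unbiased for $\pi(X)$ in the exact model. Let $|c_j|\le M$. For a tuple $G$ with $k$ members, put $\sigma(G):=\min_x\min_{\|a\|=1}\|G(x)a\|$ and
\[
\hat\Phi_j(G):=\frac1{n(n-1)}\sum_{i\ne i'}\sum_{u=1}^k\big(G(X_i)^+e_{Y_i}\big)_u\,c_j(g_u,X_i,X_{i'}),
\qquad
\alpha(G):=\frac{M\sqrt k}{\sigma(G)}\Big(\sqrt{\tfrac{8\ln(2/\delta)}{n}}+\rho\Big),
\]
with $\alpha(G)=\infty$ if $\sigma(G)=0$. The CROSS interval is
\[
I_j(\bar K,\bar L):=\Big[\inf_{G\in\Rset(\bar K,\bar L)}\big(\hat\Phi_j(G)-\alpha(G)\big),\ \sup_{G\in\Rset(\bar K,\bar L)}\big(\hat\Phi_j(G)+\alpha(G)\big)\Big].
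\]
We call the metric \textit{Lipschitz} if $|c_j(f,x,x')-c_j(g,x,x')|\le M\sup_z\|f(z)-g(z)\|$ for all $f,g,x,x'$.

\begin{theorem}\label{thm:finite}
Suppose that \eqref{eq:rho} holds.
\begin{enumerate}
\item[(a)] If $K\le\bar K$ and $L(F)\le\bar L$, then $\Phi_j\in I_j(\bar K,\bar L)$ with probability at least $1-2\delta$. None of Assumptions~\ref{as:conf}--\ref{as:distinct} is needed.
\item[(b)] Suppose that Assumptions~\ref{as:gp} and~\ref{as:distinct} and \eqref{eq:gamma} hold, that $D\ge2Kd$, that the metric is Lipschitz, and that
$\varepsilon_n+\rho\le\gamma^2\sigma^3/(24mb\sqrt K)$.
Then, with probability at least $1-2\delta$, we have $(\hat K,\hat L)=(K,L(F))$, every tuple in $\Rset(\hat K,\hat L)$ has the true partitions, and $I_j(\hat K,\hat L)$ contains $\Phi_j$ and has width at most
\[
\frac{180\,MKmb}{\gamma\sigma^4}\,(\varepsilon_n+\rho).
\]
\end{enumerate}
\end{theorem}

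\textbf{In the exact model with polynomially many probes, the interval shrinks to the true VI at rate $\sqrt{\log p/n}$, with no smoothness condition on the confounding.} Part (a) protects an analyst who knows only size budgets: if identification is weak or fails, the interval widens and stays valid. The factor $1/\gamma$ cannot be removed.

\begin{theorem}\label{thm:lower}
Take $K=2$, $m=p=3$, $d=b=1$, $\rho=0$, and Brier model reliance. There are absolute constants $c,\sigma_0>0$ and a fixed choice of splits and probes such that the following holds for all $n$ and all $0<\gamma\le1/96$. Suppose that an interval covers $\Phi_1$ with probability at least $0.9$ under every process satisfying \eqref{eq:gamma}, Assumption~\ref{as:distinct}, and Assumption~\ref{as:gp} with $\sigma=\sigma_0$. Then, under one such process, its width is at least $c\min\{1,1/(\gamma\sqrt n)\}$ with probability at least $1/2$.
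\end{theorem}

\section{CASE STUDY}\label{sec:case}

We work through Table~\ref{tab:intro} by exact calculation. Let $X$ be uniform on $[0,1]^3$, allow thresholds in $(0,1)$, and let $\Prob(U=1\mid X)=0.2+0.6X_3$. The two sub-models are stumps:
\[
f_1(x)=\begin{cases}(0.7,0.2,0.1)&x_1\le1/2\\(0.5,0.4,0.1)&x_1>1/2,\end{cases}
\qquad
f_2(x)=\begin{cases}(0.1,0.2,0.7)&x_2\le1/2\\(0.1,0.4,0.5)&x_2>1/2.\end{cases}
\]
No three of the four vectors are collinear, and Assumptions~\ref{as:conf}--\ref{as:distinct} hold.

\paragraph{The observed features mislead}
The two leaves of each stump are at squared distance $0.08$. Hence $\Phi_1=\Phi_2=\frac12\cdot\frac12\cdot0.08=0.02$, while $\Phi_3=0$. The predictor $\eta$ has reliance $\E[\pi_1^2]\cdot\frac12\cdot0.08=0.0112$ on $X_1$, and the same on $X_2$. Its reliance on $X_3$ is $2\operatorname{Var}(\pi_1)\,\E\|f_1-f_2\|^2=0.06\cdot0.54=0.0324$.

\paragraph{Finding each sub-model}
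As $x_3$ varies, $q=\eta(x)$ moves along a line in the simplex that depends on the quadrant of $(x_1,x_2)$:
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $x_2\le1/2$ & $x_2>1/2$\\
\midrule
$x_1\le1/2$ & $q_2=0.2$ & $q_1+3q_2=1.3$\\
$x_1>1/2$ & $2q_2-q_1=0.3$ & $q_2=0.4$\\
\bottomrule
\end{tabular}
\end{center}
The weights stay in $[0.2,0.8]$, so no leaf distribution is ever seen directly. However, the two lines in each row meet at a leaf of $f_1$, and the two lines in each column meet at a leaf of $f_2$.

\paragraph{Recovering variable importance}
The position of $\eta(x)$ between $f_1(x)$ and $f_2(x)$ gives $\pi(x)$, and \eqref{eq:vi} returns $(0.02,0.02,0)$. If the outcome is merged into two categories, the simplex becomes a segment and there are no distinct lines to intersect.

\section{CONCLUSION}

In this work, we showed that simple conditional sub-models can identify the true variable importance under unobserved confounding. For sub-models with unshared splits and non-nested leaves, and with confounding present, this happens generically exactly when outcome categories outnumber hidden states.

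The result has limits. It relies on the sub-models being piecewise constant, up to the small error allowed in Theorem~\ref{thm:finite}. It does not cover binary outcomes or sub-models that coincide on a region. The constant $\gamma$ is at most the probability of the smallest box in $\B_{2Kd}$, so the guarantees are useful mainly for a few shallow sub-models. The interval with data-selected budgets is guaranteed only once the sample size condition holds. We report no experiments and give no fast algorithm for the Rashomon set of tuples. Such an algorithm, and an analogue of Theorem~\ref{thm:main} for smooth model classes, are natural next steps.

\appendix

\section{NOTATION/DEFINITIONS}

\begin{center}
\begin{tabular}{c|l}
Notation & Definition\\
\hline
$K,\ m$ & Numbers of hidden states and outcome categories\\
$F,\ \pi$ & True sub-models and their weights\\
$G,\ \omega$ & A competing tuple and its weights\\
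$\ell_u(x),\ \ell'_v(x)$ & The leaves of $f_u$ and of $g_v$ that contain $x$\\
$Q_\ell,\ L(F)$ & Outcome distribution on leaf $\ell$; total number of leaves\\
$V(x)$ & Span of $f_1(x),\dots,f_K(x)$\\
$\B_r$ & Boxes defined by at most $r$ conditions\\
$d,\ b$ & Most conditions per leaf; most splits per feature\\
$\sigma,\ \gamma,\ \rho$ & Constants in Assumption~\ref{as:gp}, \eqref{eq:gamma}, and \eqref{eq:rho}
\end{tabular}
\end{center}

\section{ELABORATION ON THE ASSUMPTIONS}\label{app:assumptions}

\paragraph{Assumption~\ref{as:conf}}
The assumption fails exactly when $\langle a,\pi(X)\rangle=0$ almost surely on some $B\in\B_{2Kd}$, for some $a\ne0$. Suppose that $X$ has a positive density on $\R^p$, or on an open cube whose sides contain the allowed thresholds. A real-analytic function that vanishes on a set of positive measure vanishes identically. So the assumption holds, for every $d$, whenever the $\pi_u$ are real-analytic and linearly independent. Examples are multinomial logistic weights with distinct slopes, and the weights that arise when the laws of $X\mid U=u$ are distinct nondegenerate Gaussians.

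For finitely supported $X$, the assumption holds for almost every table $\pi$ provided that each box in $\B_{2Kd}$ contains at least $K$ support points. For binary features with full support, $p\ge2Kd+\log_2K$ is enough.

\paragraph{Assumption~\ref{as:distinct}}
Suppose that no split is shared, and sort the leaves into $K$ partitions in any way. At a point $x$, each partition has exactly one leaf containing $x$. Sending $u$ to the partition that holds $\ell_u(x)$ is therefore a bijection. Between adjacent points at most one sub-model changes its leaf, so the two bijections agree on at least $K-1$ arguments, and hence on all of them. Any two points are joined by a chain of adjacent points, so the bijection is constant. This proves part (ii).

If $\ell\subseteq\ell^*$, then $\ell$ restricts every feature that $\ell^*$ restricts. So part (i) holds when the sub-models use disjoint features and each has at least two leaves.

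\paragraph{Further hidden variables}
Suppose that $U$ is a function of a richer hidden variable $\tilde U$ with $\tilde U\perp X\mid U$, and that $f_u(x)=\E[\tilde f_{\tilde U}(x)\mid U=u]$ for the finer sub-models $\tilde f$. Jensen's inequality, applied given $(X,X',U)$, shows that Brier model reliance defined with $\tilde U$ is at least the identified $\Phi_j$. Such additional heterogeneity cannot make an important variable unimportant.

\section{APPLICABLE VARIABLE IMPORTANCE METRICS}\label{app:metrics}

Corollary~\ref{cor:id} and Theorem~\ref{thm:finite}(a) apply to any bounded metric, including model reliance under 0-1 loss. The following metrics are also Lipschitz.

\paragraph{Brier Model Reliance}
Take $\phi_j=\|e_y-f(x^{(j)})\|^2-\|e_y-f(x)\|^2$. Averaging over $y\sim f(x)$ gives $c_j=\|f(x^{(j)})-f(x)\|^2\le2$. If $f$ moves by at most $r$ in supremum norm, $c_j$ moves by at most $4\sqrt2\,r$. So $M=6$ works.

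\paragraph{SHAP}
Take the absolute interventional SHAP value of one class probability, with a fixed background distribution. The SHAP value is a convex combination of differences between two averages of that probability. So $M=2$ works.

\medskip
Suppose that the actual sub-models are not in $\mathcal F$ but lie uniformly within $\rho$ of $f_1,\dots,f_K\in\mathcal F$. Then \eqref{eq:rho} holds, and for a Lipschitz metric their VI is within $M\rho$ of the $\Phi_j$ covered in Theorem~\ref{thm:finite}.

\section{PROOFS}

We begin with two lemmas that serve both the exact and the finite sample results.

\begin{lemma}[Walking Inside a Box]\label{lem:walk}
Suppose that Assumption~\ref{as:gp} holds and that $F$ uses at most $b$ splits on each feature. Let $C$ be a box, and let $q\in\R^m$ satisfy $\dist(q,V(z))\le\theta$ for all $z\in C$. If $x\in C$ and $C\not\subseteq\ell_u(x)$, then $|(F(x)^+q)_u|\le2b\theta/\sigma$.
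\end{lemma}

\begin{proof}
Both $C$ and $\ell_u(x)$ are products of intervals and contain $x$. Some side of $C$ is not contained in the corresponding side of $\ell_u(x)$. Changing that one coordinate of $x$ gives a point $x^*\in C\setminus\ell_u(x)$. The segment from $x$ to $x^*$ lies in $C$ and crosses at most $b$ splits used by $F$. It therefore contains points $x=z^0,z^1,\dots,z^r=x^*$, with $r\le b$, such that consecutive points are adjacent.

Define a vector $a^i$, indexed by all leaves of $F$, by placing $(F(z^i)^+q)_v$ at the leaf $\ell_v(z^i)$ for each $v$, and zero elsewhere. Then $\sum_\ell a^i_\ell Q_\ell$ is the projection of $q$ onto $V(z^i)$, so it is within $\theta$ of $q$. Hence
\[
\Big\|\sum_\ell(a^i_\ell-a^{i+1}_\ell)Q_\ell\Big\|\le2\theta.
\]
Only leaves containing $z^i$ or $z^{i+1}$ contribute to this sum, so Assumption~\ref{as:gp} gives $\|a^i-a^{i+1}\|\le2\theta/\sigma$. At the leaf $\ell_u(x)$, the entry of $a^0$ is $(F(x)^+q)_u$ and the entry of $a^r$ is zero. Summing over the $r$ steps proves the claim.
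\end{proof}

\begin{lemma}[Counting Leaves]\label{lem:count}
Let $G$ have $K$ members. Suppose that for every $x$ there is an invertible $K\times K$ matrix whose $(u,v)$ entry is zero unless $\ell'_v(x)\subseteq\ell_u(x)$. Then $L(G)\ge L(F)$. If equality holds, then for every $x$ there is a permutation $\psi_x$ with $\ell'_v(x)=\ell_{\psi_x(v)}(x)$ as sets for all $v$, and the two tuples have the same leaf boxes with multiplicity.
\end{lemma}

\begin{proof}
Some term in the expansion of the determinant is nonzero. This gives a permutation $\psi_x$ with $\ell'_v(x)\subseteq\ell_{\psi_x(v)}(x)$ for all $v$. Let $\nu$ be the standard Gaussian measure on $\R^p$. The sides of a box are nonempty intervals that are open on the left and, if bounded above, closed on the right. So every box has positive measure, and a box strictly inside another has strictly smaller measure. Each leaf contributes exactly one to its integral below, so
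\[
L(G)=\int\sum_v\frac{d\nu(x)}{\nu(\ell'_v(x))}\ \ge\ \int\sum_u\frac{d\nu(x)}{\nu(\ell_u(x))}=L(F).
\]
The inequality holds pointwise, term by term under $\psi_x$. Both integrands are constant on each box of the common refinement of the $2K$ partitions, and these boxes have positive measure. Equality of the integrals therefore forces equality at every $x$, and then matched boxes coincide. The multiplicity of a box in either tuple can be read off at any one of its points, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:span}]
Let $C_x:=\bigcap_u\ell_u(x)\in\B_{Kd}$. For any $B\in\B_{2Kd}$ with $B\subseteq C_x$, Assumption~\ref{as:conf} gives
\begin{equation}\label{eq:range}
\range\E[\eta\eta^\top\one_B]=\range\big(F(x)\,\E[\pi\pi^\top\one_B]\,F(x)^\top\big)=V(x).
\end{equation}
Now let $x\in B\in\B_{Kd}$. Then $B\cap C_x\in\B_{2Kd}$ and $\E[\eta\eta^\top\one_B]\succeq\E[\eta\eta^\top\one_{B\cap C_x}]$, so the range of the first matrix contains $V(x)$. It equals $V(x)$ when $B=C_x$. This proves the first identity.

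In the second identity, the inclusion $\supseteq$ is immediate. Conversely, let $q\in V(z)$ for all $z\in C$, and fix $x\in C$. Then $q=\sum_u(F(x)^+q)_uQ_{\ell_u(x)}$. By Lemma~\ref{lem:walk} with $\theta=0$, only leaves containing $C$ have nonzero coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $(G,\omega)$ be an explanation with $k\le K$ members. Fix $x$, and let $B\in\B_{2Kd}$ be the intersection of all leaves of $F$ and $G$ that contain $x$. Almost surely on $B$, the vector $\eta(X)$ lies in the column space of $G(x)$. By \eqref{eq:range}, that space contains $V(x)$, which has dimension $K$. Hence $k=K$, the column space of $G(x)$ is $V(x)$, and $G(x)=F(x)A(x)$ for an invertible matrix $A(x)$. This holds at every $x$.

The vector $g_v(x)$ is a column of $G(z)$ for every $z\in\ell'_v(x)$, so it lies in $V(z)$ for all such $z$. By Lemma~\ref{lem:walk} with $\theta=0$,
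\begin{equation}\label{eq:support}
A(x)_{uv}=0\quad\text{unless}\quad\ell'_v(x)\subseteq\ell_u(x).
\end{equation}
Lemma~\ref{lem:count} now gives $L(G)\ge L(F)$, with the same leaf boxes in the case of equality.

(b) Let $(G,\omega)$ be sparsest. By Lemma~\ref{lem:count}, $\ell'_v(x)=\ell_{\psi_x(v)}(x)$. By Assumption~\ref{as:distinct}(i), this box lies in no other leaf of $F$. So by \eqref{eq:support}, column $v$ of $A(x)$ has one nonzero entry, and $g_v(x)$ is a multiple of $f_{\psi_x(v)}(x)$. Both are probability vectors, so they are equal and $A(x)$ is a permutation matrix. Since $F(x)$ is injective, $F\pi=FA\omega$ gives $\omega_v(X)=\pi_{\psi_X(v)}(X)$ almost surely.

(c) By (b), the members of a sparsest $G$ sort the leaves of $F$ into $K$ partitions and keep their distributions and weights. Under Assumption~\ref{as:distinct}(ii), these partitions are those of $F$ up to order.

For the converse, suppose first that a leaf $\ell$ of $f_u$ lies in a leaf $\ell^*$ of $f_v$, where necessarily $v\ne u$. For $t\ge0$, replace $Q_\ell$, and the two weights on $\ell$, by
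\begin{equation}\label{eq:nested}
Q^t_\ell:=(1+t)Q_\ell-tQ_{\ell^*},\qquad
\pi^t_u:=\frac{\pi_u}{1+t},\qquad
\pi^t_v:=\pi_v+\frac{t\,\pi_u}{1+t}.
\end{equation}
Then $\pi^t_uQ^t_\ell+\pi^t_vQ_{\ell^*}=\pi_uQ_\ell+\pi_vQ_{\ell^*}$, and $Q_\ell^t\in\Delta_m$ for small $t$ because $Q_\ell$ is positive. Since $Q_\ell\ne Q_{\ell^*}$ by Assumption~\ref{as:gp}, this gives infinitely many sparsest explanations. If instead (i) holds and (ii) fails, sort the leaves in another way and let each keep its distribution and weight. The result is a sparsest explanation with different partitions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
Order the two processes lexicographically by their numbers of states and leaves, and apply Theorem~\ref{thm:main} to the larger one. By (a), the other is also a sparsest explanation. By (c), they agree up to relabeling. The law of $X$ is shared, so the law of $(X,U,Y)$ and the value of \eqref{eq:vi} agree as well.
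\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $q$ be the uniform distribution on $\{1,\dots,m\}$, and write $c_u:=\|f_u(X^{(j)})-f_u(X)\|^2$. In each case we construct a path of explanations along which $\Phi_j$ is continuous and not constant.

(a) Put $r(x):=F(x)^+q$, which takes finitely many values. Since $F(x)$ has rank $m$, we have $F(x)r(x)=q$. Summing coordinates gives $\sum_ur_u(x)=1$. Define
\[
f^t_u:=(1+t)f_u-tq,\qquad\pi^t:=\frac{\pi+tr}{1+t}.
\]
The entries of $\pi^t$ sum to one, so $F^t\pi^t=F\pi+tq-tq=\eta$. For small negative $t$, each $f_u^t$ takes values in $\Delta_m$ and $\pi^t\ge0$. The importance is $(1+t)\big(\Phi_j+t\,\E\sum_ur_u(X)c_u\big)$. This polynomial is positive at $t=0$ and zero at $t=-1$, so it is constant on no interval.

(b) For constant weights $\omega$ near $\pi$, set $g_u:=q+(\pi_u/\omega_u)(f_u-q)$. These models take values in $\Delta_m$, and $\sum_u\omega_ug_u=\sum_u\pi_uf_u$. The importance is $\sum_u\pi_u^2\,\E[c_u]/\omega_u$. Choose $u$ with $\E[c_u]>0$ and any $v\ne u$. The importance is strictly convex along the path that moves weight between $u$ and $v$.

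(c) Let $\ell$ be a leaf of $f_u$ that restricts feature $j$. We first show that Assumption~\ref{as:conf} implies
\begin{equation}\label{eq:pos}
\E\big[\pi_u(X)\one\{X\notin\ell,\ X^{(j)}\in\ell\}\big]>0.
\end{equation}
Form $B\in\B_d$ from $\ell$ by deleting its conditions on feature $j$ and imposing the negation of one of them. If $X\in B$ and $X'\in\ell$, then $X\notin\ell$ and $X^{(j)}\in\ell$. So the left side of \eqref{eq:pos} is at least $\E[\pi_u\one_B]\,\Prob(X\in\ell)$, and both factors are positive by Assumption~\ref{as:conf}.

Now let $\ell\subseteq\ell^*$ and use the path \eqref{eq:nested}. Along it, the right side of \eqref{eq:vi} is a rational function of $t$, defined for all $t\ge0$, and a sum of nonnegative terms. One of these terms is
\[
\E\big[\pi_u(X)\one\{X\notin\ell,\ X^{(j)}\in\ell\}\,\|Q_\ell^t-f_u(X)\|^2\big].
\]
It tends to infinity with $t$, by \eqref{eq:pos} and $Q_\ell\ne Q_{\ell^*}$. The rational function is therefore constant on no interval, in particular not for the small $t$ at which \eqref{eq:nested} is an explanation.
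\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For almost all choices, the leaf vectors are positive and distinct, and any $m$ or fewer of them are linearly independent. Assumption~\ref{as:distinct} holds by Appendix~\ref{app:assumptions}. If $m\ge K+1$, then Assumption~\ref{as:gp} holds, because adjacent points involve at most $K+1$ leaves. Theorem~\ref{thm:main}(c) gives uniqueness.

Suppose that $m\le K$. Since leaves are not nested, every sub-model has at least two, so $L(F)\ge2K$. The constant models $e_1,\dots,e_m$ with weights $\omega=\eta$ form a sparser explanation, in which every feature has zero reliance. Finally, every $F(x)$ has rank $m$, and \eqref{eq:pos} gives $\Phi_j>0$ for every feature used. Theorem~\ref{thm:fail}(a) gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Put $\theta:=\zeta/(\gamma\sigma)$ and $\beta:=2b\theta/\sigma$. The hypothesis gives $\theta<1/4$ and $\sqrt K\beta<\gamma/2$. Fix $x$, and let $B\in\B_{2Kd}$ be the intersection of all leaves of $F$ and $G$ that contain $x$.

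\emph{Step 1: a basic inequality.}
By \eqref{eq:rho}, $\mu(B,h)$ is within $\rho$ of $F(x)\E[\pi h\one_B]$. So the latter is within $\zeta$ of $\mathcal C_G(B)$ for every probe $h$. Every $y\in\mathcal C_G(B)$ satisfies $|\langle w,y\rangle|\le\|G(x)^\top w\|_\infty$. Applying \eqref{eq:gamma} with $a=F(x)^\top w$ gives
\begin{equation}\label{eq:basic}
\gamma\|F(x)^\top w\|\le\|G(x)^\top w\|_\infty+\zeta\|w\|\qquad\text{for all }w\in\R^m.
\end{equation}

\emph{Step 2: the spans are close.}
Let $W$ be the column space of $G(x)$, and let $\Pi_V$ and $\Pi_W$ be the orthogonal projections onto $V(x)$ and $W$. We have $\|F(x)^\top w\|\ge\sigma\|\Pi_Vw\|$ for all $w$. For $w\in W^\perp$, \eqref{eq:basic} therefore gives $\|\Pi_Vw\|\le\theta\|w\|$. Thus $\|\Pi_V(I-\Pi_W)\|\le\theta<1$, and $V(x)\cap W^\perp=\{0\}$. It follows that $\dim W\ge K$, so $G$ has $K$ members and $\dim W=K$.

Let $O_V$ and $O_W$ be orthonormal bases of the two spaces, and let $\lambda$ be the smallest singular value of the square matrix $O_V^\top O_W$. Both $\|\Pi_V(I-\Pi_W)\|$ and $\|(I-\Pi_V)\Pi_W\|$ equal $\sqrt{1-\lambda^2}$. Since $\|g_v(x)\|\le1$, we get $\dist(g_v(x),V(x))\le\theta$ for all $v$, at every $x$. Put $A:=F(x)^+G(x)$. Lemma~\ref{lem:walk}, applied with $C=\ell'_v(x)$ and $q=g_v(x)$, gives
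\begin{equation}\label{eq:small}
|A_{uv}|\le\beta\quad\text{unless}\quad\ell'_v(x)\subseteq\ell_u(x).
\end{equation}

\emph{Step 3: counting.}
For $a\in\R^K$, take $w=(F(x)^+)^\top a$. Then $F(x)^\top w=a$, $G(x)^\top w=A^\top a$, and $\|w\|\le\|a\|/\sigma$. So \eqref{eq:basic} gives
\[
\|A^\top a\|_\infty\ge\gamma(1-\theta)\|a\|\ge\gamma\|a\|/2.
\]
Form $A_0$ from $A$ by zeroing every entry with $\ell'_v(x)\not\subseteq\ell_u(x)$. By \eqref{eq:small}, $\|(A-A_0)^\top a\|_\infty\le\sqrt K\beta\|a\|$. Since $\sqrt K\beta<\gamma/2$, the matrix $A_0$ is invertible. Lemma~\ref{lem:count} gives $L(G)\ge L(F)$.

\emph{Step 4: the leaf distributions.}
Suppose that $L(G)=L(F)$ and that Assumption~\ref{as:distinct} holds. By Lemma~\ref{lem:count} and Assumption~\ref{as:distinct}(ii), we may relabel so that $g_u$ and $f_u$ have the same leaves. By Assumption~\ref{as:distinct}(i) and \eqref{eq:small}, all off-diagonal entries of $A$ are at most $\beta$ in absolute value. Write $g_u(x)=\sum_vA_{vu}f_v(x)+e$ with $\|e\|\le\theta$. Summing coordinates gives $|1-A_{uu}|\le(K-1)\beta+\sqrt m\,\theta$. Using $K\le m$ and $\theta\le\beta/2$,
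\[
\|g_u(x)-f_u(x)\|\le2(K-1)\beta+(1+\sqrt m)\theta\le3m\beta=\frac{6mb\zeta}{\gamma\sigma^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We use the bounded differences inequality \citep{mcdiarmid}. If changing one of $n$ independent inputs changes $Z$ by at most $c$, then $\Prob(Z-\E Z\ge t)\le\exp(-2t^2/(nc^2))$.

(a) Let $\hat\mu$ denote the sample version of $\mu$. Each $\|\hat\mu(B,h)-\mu(B,h)\|$ has mean at most $1/\sqrt n$ and differences at most $\sqrt2/n$. There are at most $N$ pairs $(B,h)$. So, with probability at least $1-\delta$, all these errors are at most $\varepsilon_n$. On that event, $|\hat\Loss(G)-\Loss(G)|\le\varepsilon_n$ for every tuple $G$.

If $B$ lies within one leaf of each $f_u$ and $x\in B$, then $F(x)\E[\pi h\one_B]\in\mathcal C_F(B)$. So $\Loss(F)\le\rho$ by \eqref{eq:rho}, and $F\in\Rset(\bar K,\bar L)$ on the event above.

If $\sigma(F)=0$, the interval is then the whole line. Otherwise $F(x)^+F(x)=I$, and the term of $\hat\Phi_j(F)$ for each pair $(i,i')$ is at most $R:=M\sqrt K/\sigma(F)$ in absolute value. By \eqref{eq:rho}, $|\E\hat\Phi_j(F)-\Phi_j|\le R\rho$. One observation changes $\hat\Phi_j(F)$ by at most $4R/n$. Hence $|\hat\Phi_j(F)-\Phi_j|\le\alpha(F)$ with probability at least $1-\delta$. A union bound finishes the proof.

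(b) Work on the two events from (a), and put $\zeta:=2(\varepsilon_n+\rho)$. Every $G$ with $\hat\Loss(G)\le\varepsilon_n+\rho$ satisfies $\Loss(G)+\rho\le\zeta$, and $\zeta$ is small enough for Proposition~\ref{prop:stable}. Since $F\in\Rset(K,L(F))$, that proposition gives $(\hat K,\hat L)=(K,L(F))$. Coverage follows as in (a). After relabeling, every $G\in\Rset(\hat K,\hat L)$ has the true partitions, with leaf vectors within
\[
r:=\frac{12mb(\varepsilon_n+\rho)}{\gamma\sigma^2}\le\frac{\sigma}{2\sqrt K}
\]
of the true ones. At each $x$, therefore, $\|G-F\|\le\sqrt Kr\le\sigma/2$, and so $\sigma(G)\ge\sigma/2$. For matrices of full column rank,
\[
G^+-F^+=G^+(F-G)F^++(G^\top G)^{-1}(G-F)^\top(I-FF^+),
\]
which gives $\|G^+-F^+\|\le6\sqrt Kr/\sigma^2$. Because the metric is bounded and Lipschitz,
\[
|\hat\Phi_j(G)-\hat\Phi_j(F)|\le\frac{6\sqrt Kr}{\sigma^2}\,M\sqrt K+\frac{M\sqrt Kr}{\sigma}\le\frac{7MKr}{\sigma^2}.
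\]
Also $\sqrt{8\ln(2/\delta)/n}\le3\varepsilon_n$ because $N\ge2$, so $\alpha(G)\le6M\sqrt K(\varepsilon_n+\rho)/\sigma$. The width is at most
\[
\frac{14MKr}{\sigma^2}+\frac{12M\sqrt K(\varepsilon_n+\rho)}{\sigma}\le\frac{180\,MKmb}{\gamma\sigma^4}(\varepsilon_n+\rho).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $X$, $f_1$, and $f_2$ from Section~\ref{sec:case}, and allow only the threshold $1/2$ on each feature. Let $\xi(x)=1$ if $x_3\in(0,\frac14]\cup(\frac12,\frac34]$, and let $\xi(x)=-1$ otherwise. Then $\xi(X)$ is a fair sign, independent of membership in any box. Use the probes $h_\pm:=\one\{\xi=\pm1\}$. Put $\kappa:=24\gamma\le1/4$ and $q:=(\frac13,\frac13,\frac13)$, and define
\[
\pi^t_1:=\frac{1+t}2+\kappa\xi,\qquad\pi^t_2:=1-\pi^t_1,\qquad
f^t_1:=q+\frac{f_1-q}{1+t},\qquad f^t_2:=q+\frac{f_2-q}{1-t}.
\]
By continuity, there are absolute constants $t_0\in(0,1/4]$ and $\sigma_0>0$ such that, for $0\le t\le t_0$, this is a valid process satisfying Assumption~\ref{as:gp} with $\sigma=\sigma_0$. Assumption~\ref{as:distinct} holds because the stumps use different features.

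To check \eqref{eq:gamma}, let $\bar a:=\frac{1+t}2a_1+\frac{1-t}2a_2$, which lies between $a_1$ and $a_2$. Every box has probability at least $1/8$, so
\[
\max_\pm\big|\E[\langle a,\pi^t\rangle h_\pm\one_B]\big|
=\frac{\Prob(X\in B)}2\big(|\bar a|+\kappa|a_1-a_2|\big)
\ge\frac{\kappa}{16}\max\{|a_1|,|a_2|\}\ge\gamma\|a\|.
\]

The observed distribution is $\eta^t=\frac12(f_1+f_2)+\kappa\xi(f_1^t-f_2^t)$. Hence $\|\eta^t-\eta^0\|\le C\kappa t$ everywhere, for an absolute constant $C$. All entries of $\eta^0$ are at least $0.1$. Bounding Kullback--Leibler divergence by $\chi^2$ divergence, the divergence between the two laws of the sample is at most $10C^2n\kappa^2t^2$. Choose $t=c'\min\{1,1/(\gamma\sqrt n)\}$ with a small absolute constant $c'\le t_0$. By Pinsker's inequality, the two laws are then within $0.3$ in total variation.

The importance of the first feature is
\[
\Phi_1^t=\frac{1+t}2\cdot\frac12\cdot\frac{0.08}{(1+t)^2}=\frac{0.02}{1+t}.
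\]
Under the process with parameter $0$, the interval contains both $\Phi_1^0$ and $\Phi_1^t$ with probability at least $1-0.1-(0.1+0.3)=1/2$. On that event its width is at least $0.02\,t/(1+t)\ge0.016\,t$, as required.
\end{proof}

\end{document}
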